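# A Mean-Value Proof of Haber's Theorem on Modified Monte-Carlo Quadrature

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** In two papers [1], [2], Haber studied stratified Monte-Carlo estimates of the integral of a real function $f$ over the unit cube $G_s=[0,1]^s$. Cut $G_s$ into $N=K^s$ closed subcubes $A_1,\dots,A_N$ of side $h=1/K$, with centers $c_1,\dots,c_N$, and draw a random point $x_r$ from each $A_r$. His two estimates are

$$J_1=\frac1N\sum_{r=1}^N f(x_r),\qquad J_2=\frac1N\sum_{r=1}^N\frac{f(x_r)+f(2c_r-x_r)}{2}. \tag{1}$$

The second applies the antithetic variates of Hammersley and Morton [3] within each subcube. The theorem of [2] states that, if $f$ has continuous second partial derivatives on $G_s$, the standard deviation of $J_2$ is $(d_2+o(1))N^{-(1/2+2/s)}$, where $d_2^2$ is an explicit integral.

This note gives a short proof of that theorem in which there are no error terms to estimate. Under the same hypothesis, we show that for every $N=K^s$ the normalized variance of $J_2$ is *equal* to the expression for $d_2^2$, with each integral replaced by a suitable Riemann sum. The proof uses the one-variable mean value theorem, one coordinate at a time.

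**2. Error Analysis.** As in [2], the $x_r$ are assumed pairwise independent, with $x_r$ uniformly distributed over $A_r$. Both estimates in (1) are then unbiased. We write $m$ for the mean and $\sigma^2$ for the variance, with a subscript when only some of the variables are averaged over. Subscripts on functions denote partial derivatives.

Haber's proof expands $f$ about each $c_r$, with a remainder that is small uniformly in $r$. It then expands the mean, controls the effect of the remainder on the variance by the Schwarz inequality, and evaluates a sum of fourth moments over four indices. He later proved a limit theorem for more general random quadrature formulas [4, Theorem 2]. There the constant is given in terms of covariances (see [5, §2.7]), which must still be computed to obtain $d_2$. Chopin and Gerber [5, §2.1] give a brief Taylor argument for $J_2$, which yields an upper bound of the right order but not the constant. None of these results is used below.

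THEOREM. *Let $f$ have continuous second partial derivatives on $G_s$. For every $N=K^s$ there are points $\xi_{ijr}\in A_r$ such that*

$$N^{1+4/s}\sigma^2(J_2)=\frac1{720}\sum_{i}R_{ii}+\frac1{144}\sum_{i<j}R_{ij},\qquad R_{ij}=\frac1N\sum_{r=1}^N f_{ij}(\xi_{ijr})^2 . \tag{2}$$

*Consequently (Haber's theorem), as $K\to\infty$,*

$$\sigma(J_2)=(d_2+o(1))N^{-(1/2+2/s)},\qquad d_2^2=\frac1{288}\sum_{i,j=1}^s\int_{G_s}f_{ij}^2-\frac1{480}\sum_{i=1}^s\int_{G_s}f_{ii}^2 . \tag{3}$$

*Proof.* Let $Q=[-h/2,h/2]^s$. For $\phi$ continuous on $Q$, let $[\phi]$ stand for *some value taken by $\phi$ on $Q$*. The value may change from one occurrence to the next, and may depend on the other variables present. By the intermediate value theorem, an equation $X=\sum w_k[\phi^{(k)}]$ with all $w_k\ge0$ says exactly that

$$\sum w_k\min\phi^{(k)}\le X\le\sum w_k\max\phi^{(k)} .$$

Such an equation may therefore be integrated as though the brackets were constants. In particular, an average of values of $\phi$ is again a value of $\phi$.

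Let $t$ and $z$ be independent and uniform on $[-h/2,h/2]$. We need two constants:

$$a=\tfrac12\,m\big((t-z)^2\big)=\frac{h^2}{12},\qquad b=\tfrac12\,m\left(\Big(\frac{t^2-z^2}{2}\Big)^2\right)=\frac14\Big(\frac{h^4}{80}-\frac{h^4}{144}\Big)=\frac{h^4}{720}.$$

We claim that, for a function $g$ of a point $u$ uniformly distributed over $Q$,

$$\sigma^2(g)=a\sum_i[g_i^2]\qquad\text{if } g\in C^1(Q), \tag{4}$$

$$\sigma^2(g)=b\sum_i[g_{ii}^2]+a^2\sum_{i<j}[g_{ij}^2]\qquad\text{if } g\in C^2(Q)\text{ and } g(-u)=g(u). \tag{5}$$

We use induction on $s$; for $s=0$ both formulas read $0=0$. Write $u=(y,t)$, where $t$ is the last coordinate, take $z$ independent of $u$, and set

$$\bar g(y)=m_t\big(g(y,t)\big),\qquad \Delta=g(y,t)-g(y,z).$$

Since $\frac12m(\Delta^2)=m(g^2)-m(\bar g^2)$ and $m(g)=m(\bar g)$,

$$\sigma^2(g)=\sigma^2(\bar g)+\tfrac12\,m(\Delta^2). \tag{6}$$

The function $\bar g$ is even if $g$ is, and its derivatives are averages, hence values, of the corresponding derivatives of $g$. So by induction $\sigma^2(\bar g)$ supplies the terms of (4) or (5) that do not contain the index $s$. It remains to see that $\frac12m(\Delta^2)$ supplies the others.

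The mean value theorem gives $\Delta=(t-z)[g_s]$. Hence $\frac12m(\Delta^2)=a[g_s^2]$, which proves (4).

For (5), fix $t$ and $z$, and consider the variance and the mean of $\Delta$ as a function of $y$. For $i<s$ the mean value theorem gives $\Delta_i=(t-z)[g_{is}]$, so by (4)

$$\sigma_y^2(\Delta)=a\,(t-z)^2\sum_{i<s}[g_{is}^2]. \tag{7}$$

The function $\gamma(v)=m_y\big(g(y,v)\big)$ is even, and $\gamma''(v)=[g_{ss}]$. Thus $\gamma'(0)=0$ and $\gamma'(v)=v[g_{ss}]$, and integration between $|z|$ and $|t|$ gives

$$m_y(\Delta)=\gamma(|t|)-\gamma(|z|)=\frac{t^2-z^2}{2}\,[g_{ss}]. \tag{8}$$

Insert (7) and (8) in $m_y(\Delta^2)=(m_y(\Delta))^2+\sigma_y^2(\Delta)$, and average over $t$ and $z$. The result is

$$\tfrac12\,m(\Delta^2)=b\,[g_{ss}^2]+a^2\sum_{i<s}[g_{is}^2],$$

which proves (5).

Now apply (5) to $g(u)=\frac12\big(f(c_r+u)+f(c_r-u)\big)$. Each $g_{ij}(u)$ is the average of two values of $f_{ij}$ on $A_r$, and so is itself such a value. By pairwise independence, $N^2\sigma^2(J_2)$ is the sum of these $N$ variances $\sigma^2(g)$. Since $h^4=N^{-4/s}$, this is (2).

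Finally, each $R_{ij}$ is a Riemann sum and tends to $\int_{G_s}f_{ij}^2$. As $f_{ij}=f_{ji}$, $\frac1{144}=\frac2{288}$ and $\frac1{720}=\frac1{288}-\frac1{480}$, the right side of (2) tends to $d_2^2$. Taking square roots gives (3). ∎

**3. Related Methods.** The same proof covers two other estimates discussed in [2]. The first is $J_1$. If $f\in C^1(G_s)$, then (4), applied to $g(u)=f(c_r+u)$, gives points $\eta_{ir}\in A_r$ for which

$$N^{1+2/s}\sigma^2(J_1)=\frac1{12}\sum_{i=1}^s\frac1N\sum_{r=1}^N f_i(\eta_{ir})^2 . \tag{9}$$

The right side tends to $\frac1{12}\int_{G_s}|\nabla f|^2$. So the auxiliary formula (4) already contains the known limit theorem for $J_1$ (see [1] and [6, Lemma 1]).

The second is $J_2$ with the $i$th axis divided into $n_i$ equal parts, so that $N=n_1\cdots n_s$. Now $Q$ is a box, and the $i$th coordinate has its own constants $a_i=1/(12n_i^2)$ and $b_i=1/(720n_i^4)$. The induction is unchanged, with coefficients $a_i$ in (4), and $b_i$ and $a_ia_j$ in (5). For $f\in C^2(G_s)$ and any positive integers $n_1,\dots,n_s$, it gives

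$$N\sigma^2(J_2)=\frac1{720}\sum_i\frac{R_{ii}}{n_i^4}+\frac1{144}\sum_{i<j}\frac{R_{ij}}{n_i^2n_j^2}, \tag{10}$$

where $R_{ij}$ is a Riemann sum of $f_{ij}^2$ for the new partition. This is an exact form of formula (19′) of [2], and it requires no regularity condition on the $n_i$.

**4. Comment.** Of Haber's proof we have kept the first step, the addition of variances, and the last, the convergence of Riemann sums. The work between them, formulas (11)–(17) of [2], is replaced by (6)–(8). The Taylor expansion in several variables, the remainder estimates and the mixed fourth moments are no longer needed. Both constants come from one dimension: for $h=1$, $1/720$ is the variance of $t^2/2$, and $1/144$ is the square of the variance of $t$.

Since nothing is discarded, the proof also gives information for finite $N$ that (3) does not. For example, if $f\in C^2(G_s)$ and $|f_{ij}|\le M$ for all $i,j$, then (2) shows that for every $N=K^s$

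$$\sigma(J_2)\le M\Big(\frac{s(5s-3)}{1440}\Big)^{1/2}N^{-(1/2+2/s)} . \tag{11}$$

Equality holds for a quadratic polynomial whose second derivatives all equal $M$.

The tools used here are familiar in other settings. Identity (6) is the Sobol'–Jansen formula of sensitivity analysis (see [7, (16)]). The idea of applying the mean value theorem to it, which is the step that proves (4), is due to Sobol' and Kucherenko [8]; see also [7, Theorem 1]. Removing one variable at a time is a standard way of proving the Efron–Stein inequality [9], and iterated variance decompositions are treated in [10]. Roustant, Fruth, Iooss and Kuhnt [11] bound interaction variances from above by integrals of squared mixed derivatives. The contribution of this note is formula (5) for even functions, and the resulting proof of Haber's theorem through the exact formula (2). We know of no earlier statement of either formula.

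---

1. S. HABER, "A modified Monte-Carlo quadrature," *Math. Comp.*, v. 20, 1966, pp. 361–368.
2. S. HABER, "A modified Monte-Carlo quadrature. II," *Math. Comp.*, v. 21, 1967, pp. 388–397. Corrigendum, *ibid.*, v. 23, 1969, p. 473. (Statements and formula numbers are cited from the 1967 text.)
3. J. M. HAMMERSLEY & K. W. MORTON, "A new Monte Carlo technique: antithetic variates," *Proc. Cambridge Philos. Soc.*, v. 52, 1956, pp. 449–475.
4. S. HABER, "Stochastic quadrature formulas," *Math. Comp.*, v. 23, 1969, pp. 751–764.
5. N. CHOPIN & M. GERBER, "Higher-order Monte Carlo through cubic stratification," arXiv:2210.01554.
6. Z. HE & L. ZHU, "Asymptotic normality of extensible grid sampling," arXiv:1705.03181.
7. S. KUCHERENKO & B. IOOSS, "Derivative based global sensitivity measures," arXiv:1412.2619.
8. I. M. SOBOL' & S. KUCHERENKO, "Derivative based global sensitivity measures and their link with global sensitivity indices," *Math. Comput. Simulation*, v. 79, 2009, pp. 3009–3017.
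9. B. EFRON & C. STEIN, "The jackknife estimate of variance," *Ann. Statist.*, v. 9, 1981, pp. 586–596.
10. O. BOUSQUET & C. HOUDRÉ, "Iterated jackknives and two-sided variance inequalities," arXiv:1912.12776.
11. O. ROUSTANT, J. FRUTH, B. IOOSS & S. KUHNT, "Crossed-derivative based sensitivity measures for interaction screening," *Math. Comput. Simulation*, v. 105, 2014, pp. 105–118.
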